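# A Nearly Quadratic Barrier to Parallelizing the Excess Scaling Algorithm with Fixed Arc Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the maximum flow algorithm of Ahuja and Orlin, run with prescribed arc lists and without global relabeling, can evaluate an arbitrary Boolean circuit of $S$ gates on a network with only $n=O(\sqrt S\log^4 S)$ nodes. The capacities are integers smaller than $n$, the maximum flow is a single unit, and the arc on which this unit enters the sink gives the value of the circuit. Hence polynomially many processors cannot compute the same flow in $O(n^{2-\varepsilon})$ time, unless they can evaluate every circuit in $S^{1-\Omega(1)}$ time. The exponent 2 is best possible, and the result holds for every rule for selecting active nodes.

---

The excess scaling algorithm of Ahuja and Orlin [1988] finds a maximum flow in $O(nm+n^2\log U)$ time, where $n$ counts the nodes, $m$ counts the arcs, and $U$ is the largest capacity of an arc leaving the source. Its authors remark that it is hard to run on many processors. For polynomially bounded $U$ they report a parallel time of $O(n^2\log n)$ on $\lceil m/n\rceil$ processors. Shiloach and Vishkin [1982] and Goldberg and Tarjan [1988] obtain the same time with $n$ processors. We ask whether more processors, used in any manner, can lower the exponent 2 without changing the flow that the algorithm returns.

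The usual evidence that a computation is sequential is that it can evaluate circuits. Table 1 lists the closest results of this kind that we know.

| # | Due to | Object computed | Gates simulated on $n$ nodes |
|---|---|---|---|
| 1 | Goldschlager, Shaw and Staples [1982] | Maximum flow value, with exponential capacities | $O(n)$ |
| 2 | Reif [1985] | Lexicographic depth first search order | $O(n)$ |
| 3 | Anderson and Mayr [1987] | Lexicographically first maximal path | $O(n)$ |
| 4 | Cheriyan and Maheshwari [1989] | Lexicographically first blocking flow | $O(n)$ |
| 5 | This paper | Flow returned by excess scaling, with $U=1$ | $\Omega(n^2/\log^8 n)$ |

**Table 1.** Simulations of arbitrary circuits by flow and search problems.

The first four reductions prove P-completeness. They spend at least one node on each gate, so they give no evidence against a parallel time of $O(n)$. Condon [1994] introduced *strict* P-completeness to determine the exponent of the parallel time of a problem, assuming that sequential computations admit no general polynomial speedup. We follow her approach, with the following assumption on circuits.

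**Hypothesis H.** There is no $\delta>0$ such that all circuits with $S$ gates can be evaluated in $O(S^{1-\delta})$ time by $S^{O(1)}$ processors.

Under this hypothesis, we prove that polynomially many processors cannot compute the flow returned by excess scaling in $O(n^{2-\varepsilon})$ time for any $\varepsilon>0$. The reduction itself is unconditional. The algorithm makes fewer than $2n^2$ pushes on our networks, so it evaluates the circuit at a polylogarithmic number of pushes per gate. A special case of the construction has unit capacities and also gives conditional bounds on sequential time.

The construction reuses every node many times. One unit of excess tours the network in rounds. A node stores a bit according to whether its distance label has already risen in the current round, and this lets one round evaluate a block of about $\sqrt S$ gates. The labels cannot hold all the intermediate values of the circuit. These are stored as unit circulations on short cycles and fetched when needed. The idea of hiding a hard computation in the execution of an algorithm for an easy problem also underlies the work of Disser and Skutella [2019] on the simplex method.

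Our results concern the flow that this particular algorithm returns when the order of each arc list is part of the input and labels are not recomputed by breadth first search during the run. They are not lower bounds for the maximum flow problem, which can be solved in almost linear time for polynomially bounded capacities (Chen et al. [2022]). On our networks a single breadth first search finds a maximum flow.

## 1. Notation

A network has a source $s$, a sink $t$, and nonnegative integer capacities. The reversal of every arc is present, possibly with capacity zero. An arc is *residual* if its residual capacity is positive. The arcs leaving node $v$ form an ordered list $A(v)$.

We use the algorithm as stated in Section 3 of Ahuja and Orlin [1988]. It begins by saturating the source arcs and setting the labels $d(s)=n$, $d(t)=0$, and $d(v)=1$ otherwise. A residual arc $(v,w)$ is *admissible* if $d(v)=d(w)+1$. A selected node advances its *current arc* through its list until it finds an admissible arc, and pushes on that arc. If the list is exhausted, the node's label becomes one more than the least label at the head of a residual arc in the list, and the current arc returns to the front.

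We need three standard facts, due to Goldberg and Tarjan [1988]. Labels never decrease. They stay below $2n$. They remain *valid*, that is, $d(v)\le d(w)+1$ for every residual arc $(v,w)$.

The *output problem* is to decide, given a network with its lists and an arc entering the sink, whether the algorithm sends flow on that arc. Its answer is unaffected if flow around cycles is cancelled afterwards. A *one-unit network* has exactly one source arc, of capacity 1.

A *circuit* is a sequence of gates, each a constant or a Boolean function of at most two earlier gates. Its value is that of its last gate. Parallel time refers to the parallel random access machine. A computation is *in NC* if it takes polylogarithmic time on polynomially many processors.

## 2. Preflow-Push Algorithms with One Unit of Excess

On a one-unit network there is one scaling iteration, and only one node is active at a time. We call the unit of excess the *token*.

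**Lemma 1.** Suppose that the token is at $v\ne s,t$, and let $\mu$ be the least label at the head of a residual arc of $A(v)$. Then the token next moves along the first residual arc of $A(v)$ whose head has label $\mu$, and it leaves $v$ with $d(v)=\mu+1$.

**Proof.** Consider an arc $(v,w)$ that the current arc has passed since the last relabel of $v$. If it was residual when passed, then $d(w)\ge d(v)$. Otherwise it can become residual only by a push from $w$, at which time $d(w)=d(v)+1$. Since labels do not decrease, it is inadmissible now. Thus the algorithm always chooses the first admissible arc of the whole list.

Validity gives $d(v)\le\mu+1$. If equality holds, the stated arc is the first admissible one. Otherwise no arc is admissible, and a relabel establishes equality. ■

Apart from the changes in the residual network, this is the learning real-time search of Korf [1990] with unit lengths. We use Lemma 1 at every move below without further mention.

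**Lemma 2.** On a one-unit network the algorithm makes fewer than $2n^2$ pushes, and $n$ processors can carry them out in $O(n^2\log n)$ time.

**Proof.** The label of the node holding the token starts at 1, falls by 1 at each push, and is never negative. It rises only by relabels, and by at most $(n-2)(2n-2)$ in total. Each move requires one minimization over at most $n$ arcs. ■

## 3. The Construction

We first define a simple kind of machine, and then a network that runs it.

A *machine* has gates $1,\dots,g$ and runs for $T$ rounds. The *input* gates come first, then the *inner* gates, and then the *output* gates. A *forward wire* $(i,j)$ has $i<j$ and leads either from an input gate to an inner gate, or from an inner gate to an inner or output gate. A *feedback wire* leads from an output gate to an input gate. A gate may have any number of wires.

In each round the gates are evaluated in order. A gate is *inhibited* if it has a forward wire from a gate that fired in this round, or a feedback wire from a gate that fired in the previous round. With one exception described next, a gate *fires* if and only if it is not inhibited. Thus the gates compute NOR.

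A machine may also have disjoint *ports*. A port consists of four consecutive inner gates $w,r,a,b$, private memory locations $1,\dots,T$, and a permutation $\pi$ of these locations. No wire leaves $w$ or $r$. There is a wire $(a,b)$, and no other wire leaves $a$ or enters $b$. A port has two operations.

**STORE.** In the round in which $w$ fires for the $j$-th time, location $j$ receives the bit 1 if $a$ fires and 0 otherwise.

**FETCH.** In the round in which $r$ fires for the $j$-th time, $b$ fires if and only if location $\pi(j)$ holds 1. This is the exception to the firing rule.

The machine is *proper* if, whenever the gate $r$ of a port fires, $w$ does not fire, $a$ does fire, and the location to be fetched has already been stored. One inner gate $o$ outside the ports is the *answer gate*. The machine *accepts* if $o$ fires in round $T$.

Besides $s$ and $t$, the network $G(M)$ of a machine $M$ has the following nodes:

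- a starting node $Z$ and a hub $H$;
- a *cell* $c_i$ and a node $p_i$ for each gate $i$;
- two *readers*, $R_1$ for the input and inner gates and $R_2$ for the output gates;
- *rows* $y_1,\dots,y_T$, shared by all ports;
- a *helper* $\bar v$ for each *middle node* $v$, where the middle nodes are the nodes $p_i$, the readers and the rows;
- two *fuses*, numbered 0 and 1, each with its own nodes $\alpha_j,\beta_j$ for $1\le j\le T$ and $\gamma_j$ for $1\le j<T$.

We write $\beta_0$ for $R_1$ in fuse 0 and for $p_o$ in fuse 1.

Table 2 gives the heads of the arcs in each list, in order. A plain entry has capacity 1 and a bracketed entry has capacity 0. Reversals that are missing from the table are appended to the ends of the lists with capacity 0.

| Node | Arc list |
|---|---|
| $s$ | $Z$ |
| $Z$ | all middle nodes; $H$ |
| $\bar v$ | $Z$ |
| $H$ | $[Z]$; $R_1$; $p_i$ for the input gates; $R_2$; the other middle nodes |
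| $R_1$ | $\bar R_1$; $[H]$; $c_i$ for the input and inner gates, in order; $\alpha_1$ of fuse 0 |
| $R_2$ | $\bar R_2$; $[H]$; $c_i$ for the output gates |
| $p_i$ | $\bar p_i$; $[H]$; $c_j$ for feedback wires $(i,j)$; $[c_i]$; $c_j$ for forward wires $(i,j)$; $\alpha_1$ of fuse 1 if $i=o$ |
| $c_i$ | $[p_j]$ for all wires $(j,i)$; $p_i$; the row list of $i$; [the reader of $i$] |
| $y_j$ | $\bar y_j$; $[H]$; $c_a,c_b$ for each port, in the order of the gates |
| $\alpha_j$ | $[\beta_{j-1}]$; $\beta_j$ |
| $\beta_j$, $1\le j<T$ | $\gamma_j$; $\alpha_{j+1}$ |
| $\gamma_j$ | $\alpha_j$ |
| $\beta_T$ | $t$ |

**Table 2.** The network $G(M)$.

The *row list* is $y_1,\dots,y_T$ for the gate $w$ of a port and $y_{\pi(1)},\dots,y_{\pi(T)}$ for its gate $r$. It is empty for all other gates.

Finally, for each port we change the capacities of $(R_1,c_w)$, $(R_1,c_r)$, $(c_a,R_1)$ and $(c_b,R_1)$ to $T$. If there are no ports, all positive capacities are 1.

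## 4. Behavior of the Algorithm

We begin with the fuses, which keep the token from the sink until round $T$.

**Lemma 3.** Suppose that, for each $q$, the $q$-th push on the arc $(\beta_0,\alpha_1)$ of a fuse is made with $d(\beta_0)=2q$. If $q<T$, the token then returns along $(\alpha_1,\beta_0)$ with $d(\alpha_1)=2q+1$. If $q=T$, it reaches $t$. In both cases it visits no node outside the fuse in between.

**Proof.** We prove a statement for every $j$, by induction on $q$. Suppose that the first $q$ pushes on $(\beta_{j-1},\alpha_j)$ are made from labels $2,4,\dots,2q$. If $j+q-1=T$, the last of them leads to $t$. If $j+q-1<T$, the token returns along $(\alpha_j,\beta_{j-1})$, and at that time:

- $d(\alpha_j)=d(\gamma_j)=2q+1$, $d(\beta_j)=2q$, and $d(\alpha_{j+1})=2q-1$;
- the triangle $\alpha_j,\beta_j,\gamma_j,\alpha_j$ is saturated;
- there have been $q-1$ pushes on $(\beta_j,\alpha_{j+1})$, from labels $2,\dots,2q-2$, and each has been returned.

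*Case 1: $q=1$.* If $j=T$, the token follows $\alpha_T,\beta_T,t$. Otherwise it follows $\alpha_j,\beta_j,\gamma_j,\alpha_j$, assigning the labels $2,2,3,3$, and returns to $\beta_{j-1}$.

*Case 2: $q\ge2$.* The residual arcs leaving $\alpha_j$ lead to $\beta_{j-1}$, with label $2q$, and to $\gamma_j$, with label $2q-1$. So $\alpha_j$ takes label $2q$. The token then descends through $\gamma_j,\beta_j,\alpha_{j+1}$, whose labels are $2q-1,\,2q-2,\,2q-3$.

The last move is push number $q-1$ on $(\beta_j,\alpha_{j+1})$. By induction, the token reaches $t$ if $j+q-1=T$, and otherwise it returns to $\beta_j$ with $d(\alpha_{j+1})=2q-1$. In the latter event $\gamma_j$ ties with $\alpha_{j+1}$ and precedes it in $A(\beta_j)$. The token follows $\beta_j,\gamma_j,\alpha_j$, assigning the labels $2q,\,2q+1,\,2q+1$, and returns to $\beta_{j-1}$. The triangle is saturated again. ■

Let $h=2\tau-1$. The network is *ready for round* $\tau$ if the token is at $H$ and the following conditions hold.

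**C1.** Node $Z$ and all middle nodes have label $h+1$. Each helper has label $h$ or $h+2$.

**C2.** Cell $c_i$ has label $h+2$ if $i$ is an input gate inhibited in round $\tau$, and label $h$ otherwise.

**C3.** Each fuse has been entered $\tau-1$ times as in Lemma 3. In particular, its node $\alpha_1$ has label $h$.

**C4.** Outside the fuses, the net flow is the sum of unit flows on the path $s,Z,H$, on the triangle $Z,v,\bar v,Z$ of each middle node $v$, and on one cycle for each store or fetch of the earlier rounds. This cycle goes from $R_1$ to $c_w$ for a store or to $c_r$ for a fetch, then to the row of the location, then to $c_a$ or $c_b$, and back to $R_1$. The cycle of a store uses $c_a$ if and only if the stored bit is 1.

**Lemma 4.** When the token first reaches $H$, the network is ready for round 1.

**Proof.** The token starts at $Z$, which takes label 2 and sends it to the first middle node $v$. Node $v$ takes label 2 and sends it to $\bar v$, which takes label 3 and sends it to $Z$. This is repeated for every middle node, after which $Z$ sends the token to $H$. No cell or fuse has been visited. ■

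**Lemma 5.** Suppose that $M$ is proper and the network is ready for round $\tau$. If $\tau<T$, it later becomes ready for round $\tau+1$. If $\tau=T$, the token reaches $t$ through fuse 1 if $M$ accepts and through fuse 0 otherwise.

**Proof.** Assume first that $\tau<T$. The hub takes label $h+2$. As long as some node on its list has label $h+1$, it sends the token to the first such node. We shall see that the token always comes back along the reversal of the same arc. We follow these excursions in five steps.

*Step 1: the helpers.* The token goes to $Z$, whose arcs to the middle nodes are saturated. Node $Z$ sends it in turn to each helper of label $h$. Both neighbors of such a helper have label $h+1$, so the helper takes label $h+2$ and returns the token to $Z$. Then $Z$ takes label $h+3$ and returns the token to $H$, which precedes the helpers in $A(Z)$. The source is not chosen, because $n>h+2$.

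For the rest of the round we may ignore two arcs of each middle node $v$. The arc $(v,\bar v)$ is saturated. The arc $(v,Z)$ is never chosen, since in each visit described below $v$ has a residual arc to a node of label at most $h+2$.

*Step 2: the input and inner gates.* The token goes to $R_1$. Two sequences of moves recur in this step.

- *Marking.* Suppose that $p_i$, with label $h+1$, sends the token along a forward wire to a cell $c_j$ of label $h$. All neighbors of $c_j$ are middle nodes and have label at least $h+1$, and its first residual arc leads back to $p_i$. So $c_j$ takes label $h+2$ and returns the token.

- *Firing.* Suppose that a cell $c_i$ of label $h$ receives the token from $R_1$ or from a row, while $d(p_i)=h+1$. The first residual arc of $c_i$ leads to $p_i$. So $c_i$ takes label $h+2$ and sends the token there. Node $p_i$ marks each cell of label $h$ to which it has a forward wire. If $i=o$, it also enters fuse 1, which returns the token with $d(\alpha_1)=h+2$ by Lemma 3. Then $p_i$ takes label $h+3$. Its arc to $H$ is not residual and it has no feedback wires, so it returns the token to $c_i$.

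Neither sequence changes the net flow outside the fuses. After a firing, $c_i$ sends the token along its first residual arc to a row on its row list, or to $R_1$ if that list is empty.

We treat the gates in order, taking the four gates of a port together. We claim that after the gates preceding $i$ have been treated, the token is at $R_1$ and:

- the cells of label $h+2$ are those of the treated gates and those of the gates inhibited by feedback or by a treated gate, and all other cells have label $h$;
- $p_j$ has label $h+3$ if $j$ has been treated and fires, and all other middle nodes have label $h+1$.

Initially this follows from C1 and C2. Each arc of capacity $T$ gains at most one unit of net flow per round, so it is residual when needed below.

*Case 1: gate $i$ is not in a port.* If $i$ is inhibited, $R_1$ skips its cell. Otherwise $c_i$ is the first cell of label $h$ in $A(R_1)$. It receives the token, a firing follows, and the token returns to $R_1$. The claim is preserved. The same argument handles a port in which neither $w$ nor $r$ fires.

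*Case 2: a port performs its $j$-th store.* After the firing of $w$, the token goes from $c_w$ to $y_j$, since by C4 exactly the first $j-1$ arcs of the row list are saturated. The cells of earlier ports have label $h+2$. This port has not used location $j$ before, so both $(y_j,c_a)$ and $(y_j,c_b)$ are residual. Cell $c_b$ has label $h$, and $c_a$ has label $h$ exactly when $a$ is not inhibited.

If $a$ is not inhibited, the token goes to $c_a$, and the firing of $a$ marks $c_b$. Otherwise it goes to $c_b$, and $b$ fires. In either event it then moves to $R_1$. The correct gates have fired, and the token has left the cycle prescribed by C4.

*Case 3: a port performs its $j$-th fetch.* After the firing of $r$, the token goes from $c_r$ to $y_{\pi(j)}$. The cells of earlier ports again have label $h+2$. Since $M$ is proper, both $c_a$ and $c_b$ have label $h$. The location has been stored and has not been fetched before, so exactly one of the arcs from the row to these two cells is residual.

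If the stored bit is 0, the residual arc leads to $c_a$. The firing of $a$ marks $c_b$, so $b$ does not fire, and the token moves to $R_1$. If the stored bit is 1, the residual arc leads to $c_b$. Then $b$ fires and the token moves to $R_1$, which next fires $a$ as in Case 1. Both outcomes agree with FETCH and leave a cycle of the form required by C4.

In Cases 2 and 3 the row keeps label $h+1$, so the claim is proved. When all these gates have been treated, $R_1$ enters fuse 0. It then takes label $h+3$ and returns the token to $H$.

*Step 3: the input gates that did not fire.* The hub sends the token to $p_i$ for each such gate. The forward wires of $i$ lead to inner gates, whose cells now have label $h+2$. So $p_i$ takes label $h+3$ and returns the token to $H$ at once.

*Step 4: the output gates.* The token goes to $R_2$. By the claim in Step 2, an output cell has label $h$ exactly when its gate is not inhibited. Each such cell $c_i$ receives the token, takes label $h+2$, and sends the token to $p_i$. Having no forward wires, $p_i$ takes label $h+3$.

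The feedback wires precede $c_i$ in $A(p_i)$, so $p_i$ visits every cell $c_j$ of label $h+2$ to which it has a feedback wire. The only residual arcs of this cell lead to $p_i$ and $p_j$, in that order. Both have label $h+3$, the latter by Step 2 or Step 3. So $c_j$ takes label $h+4$ and returns the token to $p_i$. After these visits the token returns through $c_i$ to $R_2$. Finally, $R_2$ takes label $h+3$ and returns it to $H$.

*Step 5: the remaining middle nodes.* Every cell now has label at least $h+2$. The hub visits each middle node that still has label $h+1$. If that node is $p_o$, it first enters fuse 1. In all cases it takes label $h+3$ and returns the token to $H$, the head of its first residual arc. In particular, no feedback wire is used.

Now $Z$ and the middle nodes have label $h+3$. The cells of the input gates inhibited in the next round have label $h+4$. All other cells and all helpers have label $h+2$. Each fuse has been entered once more, from label $2\tau$, and the only new flow outside the fuses comes from Cases 2 and 3. The network is therefore ready for round $\tau+1$.

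If $\tau=T$, the same description holds until a fuse is first entered, and that fuse leads to $t$. It is fuse 1 if $o$ fires during Step 2. Otherwise it is fuse 0, entered at the end of Step 2. ■

**Theorem 1.** Let $M$ be a proper machine with $g$ gates, $W$ wires, $P$ ports and $T$ rounds. Then $G(M)$ is a one-unit network with $3g+8T+6$ nodes, $O(g+W+T+PT)$ arcs, and capacities at most $T$. The algorithm sends its unit to the sink through fuse 1 if $M$ accepts, and through fuse 0 otherwise.

**Proof.** The counts follow from Section 3. The last assertion follows from Lemmas 4 and 5 by induction on the round. ■

## 5. The Lower Bounds

We now fold a large circuit into a small machine. The machine contains a universal circuit in the sense of Valiant [1976]. We use a standard construction based on sorting, because its program is easy to produce in parallel.

**Lemma 6.** Given a circuit with $S\ge2$ gates, one can construct in NC a proper machine that accepts if and only if the circuit has value 1. The machine has $O(\sqrt S\log^4S)$ gates, $O(S\log S)$ wires, and $O(\sqrt S)$ ports and rounds.

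**Proof.** Insert chains of identity gates so that each gate feeds at most two wires. At most $3S$ gates result. Let $k$ be the least power of 2 with $k^2\ge3S$. Pad the front of the circuit with constants, and divide it into $k$ *blocks* of $k$ consecutive gates. Call a wire *long* if it joins different blocks.

*Assigning wires to ports.* The long wires form a bipartite multigraph between blocks of origin and blocks of destination, with degree at most $2k$. We color its edges properly with $2k$ colors by the halving method (see Lev, Pippenger and Valiant [1981]). Pair the edges at each vertex, leaving at most one unpaired. The pairs link the edges into paths and even cycles, and taking alternate edges splits the graph into two graphs with half the degree bound. Each of the $\log(2k)$ levels of this recursion is in NC by pointer jumping.

The machine has one port for each color and runs for $T=2k-1$ rounds. In round $2j-1$ it fetches the long wires entering block $j$ and evaluates the block. In round $2j$ every port stores the value of the wire of its color leaving block $j$, or an arbitrary bit if there is none. This value goes to location $j$.

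The permutation of a port begins with the blocks of origin of its wires, listed in order of their destinations. These origins are distinct, and so are these destinations, because the coloring is proper. Hence each port fetches at most once in an odd round. It always fetches the right location, and that location was stored earlier.

*Control.* NOR gates realize any circuit with a constant factor increase in size. An output gate and an input gate joined by a feedback wire carry one bit to the next round. By adding negations among the inner gates, we can give this *state bit* either initial value and any next value computed by the inner gates.

We use $2k$ state bits for the values awaiting storage. Another $T$ state bits form a shift register in which only bit $\tau$ is 1 in round $\tau$. Any prescribed function from round numbers to $\{0,1\}$ is an OR of register bits, so it costs two gates and $O(T)$ wires.

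In this way we generate an instruction of $O(k\log k)$ bits for each round. It specifies the operation of each port, the truth table and operand addresses of each gate of the block, and the address of the value that each port will store next. An address names a port or a gate of the block. We drive $w$ and $r$ from the instruction. We make $a$ equal to the waiting bit in even rounds and to 1 in odd rounds. The machine is then proper.

*Evaluating a block.* A *look-up* of size $\ell\le k$ receives a table of $O(\ell)$ addressed bits and $O(\ell)$ requests, each consisting of an address and a default bit. It answers each request with the addressed bit, or with the default if the address is absent from the table.

To perform a look-up, sort the entries and requests together by address, with entries first among equals. In one pass, compare each request with the most recent entry. Then sort the records back into their original order. The sorting network of Batcher [1968] has $O(\ell\log^2 k)$ comparators, and the records have $O(\log k)$ bits. A look-up therefore needs $O(\ell\log^3k)$ gates.

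One look-up supplies the operands that come from the gates $b$ of the ports. We then evaluate a range of $\ell$ consecutive gates recursively, given all operands originating outside the range. If $\ell=1$, we apply the truth table. Otherwise we evaluate the first half, use a look-up to update the operands of the second half, and evaluate the second half. The number of gates satisfies
$$E(\ell)=2E(\ell/2)+O(\ell\log^3k),$$
so $E(k)=O(k\log^4k)$. A last look-up selects the bits awaiting storage. The values computed by this part in even rounds are never used. The answer gate is the one holding the last value of the block.

Altogether there are $O(k\log^4k)$ gates and $O(k\log^4k+k^2\log k)$ wires. The instructions and permutations are obtained from the circuit and the coloring by sorting and indexing. The remaining wiring depends only on $k$ and is generated by recursions of polylogarithmic depth. The construction is thus in NC. ■

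**Theorem 2.** Given a circuit with $S\ge2$ gates, one can construct in NC a one-unit network with ordered arc lists, $n=O(\sqrt S\log^4S)$ nodes, $O(S\log S)$ arcs, and capacities less than $n$, such that the excess scaling algorithm uses a designated sink arc if and only if the circuit has value 1.

**Proof.** Apply Theorem 1 to the machine of Lemma 6, and designate the last arc of fuse 1. The lists of Table 2 can be written down in NC. ■

**Corollary 1.** Let $0<\varepsilon<1$. If $n^{O(1)}$ processors can solve the output problem in $O(n^{2-\varepsilon})$ time on one-unit networks with capacities less than $n$, then $S^{O(1)}$ processors can evaluate every circuit with $S$ gates in $O(S^{1-\varepsilon/2}\log^8S)$ time. In particular, Hypothesis H would be false.

**Proof.** Substitute $n=O(\sqrt S\log^4S)$ and add the polylogarithmic time of the reduction. ■

By Lemma 2, the exponent 2 cannot be increased. Machines without ports give further consequences, for unit capacities.

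**Corollary 2.** Consider the output problem on one-unit networks whose positive capacities all equal 1.

(a) The problem is P-complete.

(b) Suppose that it can be solved sequentially in $O(n^{2-\varepsilon})$ time when $m=O(n)$, where $0<\varepsilon<1$. Then satisfiability of a circuit with $\ell$ variables and $S\ge\ell$ gates can be decided in $O(2^{(1-\varepsilon/2)\ell}S^2)$ time.

(c) Suppose that it can be solved sequentially in $O((nm)^{1-\varepsilon})$ time, where $0<\varepsilon<1/3$. Then the same bound holds for detecting a triangle in a graph with $n$ vertices and $m\ge n$ edges.

**Proof.** (a) The algorithm runs in polynomial time. Circuit evaluation is P-complete (Ladner [1975]), and a circuit rewritten with NOR gates is a machine with $T=1$.

(b) Let a counter run through the assignments to half of the variables, one per round. Include a copy of the circuit for each assignment to the other half, and a state bit recording whether any copy has been satisfied. Theorem 1 gives a network with $n=O(2^{\ell/2}S)$ nodes and $O(n)$ arcs.

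(c) Let a shift register select vertex $\tau$ in round $\tau$. One OR per vertex determines whether it is adjacent to $\tau$. A second determines whether it has a neighbor adjacent to $\tau$. A state bit records whether both have ever held at the same vertex in the same round. This machine has $O(n)$ gates, $O(m)$ wires and $n$ rounds. ■

The running time in (b) is not known to be attainable even for formulas in conjunctive normal form with unrestricted clause width (see Kundu et al. [2026]). Part (c) is evidence only against implementations that avoid fast matrix multiplication, since that technique detects triangles faster in dense graphs.

## 6. Refinements

We consider three kinds of changes to the algorithm:

1. Change the selection rule or the scale factor.
2. Start from exact distance labels.
3. Reorder the lists or recompute the labels during the run.

The first change has no effect. There is only one active node, and every push moves the whole unit. Our results therefore hold for every selection rule in the generic preflow-push algorithm, provided that it uses the initial labels, current arcs and relabel step of Section 1.

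The second change would take the token straight to the sink in a one-unit network. A second unit of flow restores the construction.

**Theorem 3.** Suppose that the excess scaling algorithm obtains its initial labels by a backward breadth first search from the sink. Then Theorem 2 and Corollaries 1 and 2 hold with one-unit networks replaced by networks having two source arcs, each of capacity 1.

**Proof.** Add to $G(M)$ a node $D$ and unit arcs $(s,D)$ and $(D,t)$. For every $v\ne s,t,D$, append a unit arc $(v,D)$ at the very end of $A(v)$. The initial labels are 1 at $D$ and at the two nodes $\beta_T$, and 2 at all other nodes besides $s$ and $t$. Since the algorithm selects an active node of least label, it first sends the unit at $D$ to $t$. Only the token at $Z$ remains, and Lemma 1 applies from then on.

Suppose that the token is at $v\ne D$, and let $\mu$ be the least label over its residual arcs other than $(v,D)$. If $d(D)<\mu$, the token goes to $D$, whose residual arcs then lead only to $v$ and $s$. As long as $d(v)<n$, the label of $D$ rises by 2 and the token returns to $v$. These detours change no net flow and no labels except those of $v$ and $D$. They end when $d(D)\ge\mu$. Then $v$ takes label $\mu+1$ and chooses the same arc as it would without $D$.

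It follows by induction that, apart from the detours, the token repeats its walk in $G(M)$ with labels greater by 1 until it reaches a node $\alpha_T$. These labels are at most $2T+4<n$, as required above. From $\alpha_T$ the token goes to $\beta_T$ and then to $t$. We have added one node and $O(n)$ unit arcs, so the size bounds are unchanged. ■

The third kind of change is not covered by our results, and it makes one-unit networks easy. If a breadth first search makes the labels exact during the run, the token then follows a shortest path to the sink. If the lists are reordered beforehand so that the arcs of a shortest source-to-sink path come first, the token follows that path from the start.

## 7. Future Directions

The main question left open is whether a nearly quadratic barrier survives periodic global relabeling, or a random ordering of the lists. Frequent global relabeling would call for many units of excess, with the whole state of the computation kept in the residual capacities.

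Our networks use a single scaling iteration, so they say nothing about the dependence of the parallel time on $U$. It would be interesting to know whether additional scaling iterations allow substantially larger circuits to be evaluated on the same number of nodes.

Finally, the factor $\log^4S$ in Theorem 2 comes entirely from the instructions and the universal circuit of Lemma 6. We do not know whether $O(\sqrt S)$ nodes suffice.
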